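# Optimal bases for minimal time navigation via semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on a minimal time can be certified by maximizing over the subsolutions of the Hamilton–Jacobi–Bellman equation that lie in a finite dimensional space. Oustry and Tacchi use polynomials, and propose to study other bases, possibly non-differentiable. We determine how much this can bring for time-dependent Zermelo navigation in $\mathbb R^n$, $n\ge2$. The target is smooth, the state constraints are inactive, and the current, uniformly slower than the vessel, ranges over a sufficiently large ball of $C^s$. For every integer $s\ge3$, the smallest worst-case gap achievable with $N$ basis functions chosen independently of the current has exact order $N^{-s/n}$. The lower bound holds for every class of pseudo-dimension $N$, so it also covers neural networks. The upper bound is attained by an explicit basis of non-differentiable functions, and does not require a differentiable value function. In contrast, polynomials can leave a gap of order at least $N^{-2/(n+1)}$ even in still water.

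## 1. Introduction

### 1.1. Motivation and related works

This paper studies how many unknowns are needed to certify that a controlled system cannot reach a target before a given time. The certificates are the subsolutions of the Hamilton–Jacobi–Bellman (HJB) equation. Maximizing over them is an infinite dimensional linear program, whose value is the minimal time when the velocity sets are convex [16]. For polynomial data, this program can be approximated by the Moment Sum-of-Squares hierarchy [12]. Convergence rates of that hierarchy in optimal control are given in [11, 15].

Oustry and Tacchi [14] keep polynomial subsolutions, but enforce the HJB inequality through a separation oracle. This gives a hierarchy of linear semi-infinite programs. When the value function is a $C^2$ subsolution, they prove that the gap at degree $d$ is $O(1/d)$. With $n$ states and $N$ unknowns, this reads $O(N^{-1/(n+1)})$. Since their method uses no positivity certificate, nothing ties it to polynomials, and they propose to look for other bases, in particular non-differentiable ones [14, Sect. 6]. Kernel and feature-based approximations of the linear program appear in [5, 18]. We know of no earlier lower bound valid for all bases, and of no basis proved to be optimal.

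The closest lower bounds concern the approximation of functions in norm, either by max-plus expansions [10] or by classes of bounded pseudo-dimension [9, 13]. From the latter works we borrow the use of many disjoint bumps. Their results do not apply directly, because a near-optimal subsolution may be far from the value function away from the optimal trajectories. This freedom is exploited in [1] by a method that adapts its grid to each instance. It is also known from weak KAM theory that subsolutions can be smoother than solutions [4].

Our upper bound uses three known ideas. First, the earliest arrival time solves a static equation even when the dynamics depend on time [17]. Second, reachable sets contain interior balls [6], and two-sided second-order bounds exclude conjugate points [7]. Third, smoothing almost commutes with nonlinear operations, as in [8]. We prove the versions that we need.

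### 1.2. Contribution

We consider time-dependent Zermelo navigation, the model behind the first example of [14]. We assume a weak current of class $C^s$, a smooth target and inactive state constraints.

- We prove that every class of functions of pseudo-dimension $N$ leaves a gap of at least $cN^{-s/n}$ for some current in a fixed, sufficiently large ball of $C^s$ (Theorem 3.1). The class may be nonlinear and its elements may be discontinuous.
- For $s\ge3$, we construct a vector space of dimension at most $N$ whose gap is at most $CN^{-s/n}$ for all currents in the ball (Theorem 4.1). The space depends neither on $s$ nor on the target.
- We give two examples. They show that this rate fails for polynomials, and that smooth dynamics alone do not guarantee it when the control set is an arbitrary convex body (Section 5).

The exponent deserves a comment. Even if the value function were of class $C^s$, approximating it in the $C^1$ norm would only guarantee the rate $N^{-(s-1)/(n+1)}$. The optimal basis gains one derivative and one dimension over this rate, although the value function may have a kink at the initial point.

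### 1.3. Mathematical notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^n$, and $\mathbb B(x,r)$ for an open ball. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed data $n,s,\gamma,M,T,X,K$ introduced below, and never on the current or on the size of the basis. "Bounded" is meant in the same uniform sense.

Let $\mathcal F$ be a class of real functions. Given points $y_1,\dots,y_Q$ and thresholds $b_1,\dots,b_Q$, each $V\in\mathcal F$ defines a *pattern* $\{i:V(y_i)>b_i\}$. The *pseudo-dimension* $\operatorname{Pdim}\mathcal F$ is the largest $Q$ for which some points and thresholds give all $2^Q$ patterns. We use two standard facts [2]. The pseudo-dimension of a vector space is its dimension. If $\operatorname{Pdim}\mathcal F\le N\le Q$, there are at most $(eQ/N)^N$ patterns (Sauer's lemma).

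## 2. Problem statement and main result

### 2.1. Definition of the navigation problem

Let $n\ge2$ and $s\ge1$ be integers, $\gamma\in(0,1)$ and $M>0$. We consider the system

$$\dot x=w(t,x)+u,\qquad |u|\le1. \tag{2.1}$$

The current $w$ belongs to the set $\mathcal W^s_M$ of maps $w\in C^s(\mathbb R^{1+n},\mathbb R^n)$ with $|w|\le\gamma$ whose partial derivatives of orders $1$ to $s$ are bounded by $M$. The initial condition is $x(0)=0$.

**Assumption 1.** The target $K$ is the closure of a nonempty bounded open set with $C^\infty$ boundary, and $0\notin K$. The horizon satisfies $T\ge\operatorname{dist}(0,K)/(1-\gamma)$. The state set is a closed ball $X=\overline{\mathbb B}(0,R)$ containing $K$, with $R\ge2T$.

In particular, $K$ is a union of closed balls of some radius $r>0$. All speeds are below $2$, and every velocity of norm at most $1-\gamma$ is admissible. Hence trajectories from the origin stay in $X$ up to time $T$, and the minimal time $\tau(w)$ to reach $K$ is at most $T$.

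### 2.2. Subsolutions and the gap of a class of functions

To allow arbitrary bases, we define subsolutions without derivatives.

**Definition 2.1.** A function $V:[0,T]\times X\to\mathbb R$ is a *subsolution* if $V\le0$ on $[0,T]\times K$ and if $t\mapsto V(t,x(t))+t$ is nondecreasing along every trajectory of (2.1) in $X$, whatever its starting time and point.

For $V$ of class $C^1$, the second condition is the HJB inequality used in [14]:

$$\partial_tV+1+\nabla_xV\cdot(w+u)\ge0\qquad\text{for all }|u|\le1. \tag{2.2}$$

Every subsolution satisfies $V(0,0)\le\tau(w)$. For a class $\mathcal F$ of functions, we set

$$\operatorname{gap}(\mathcal F,w)=\tau(w)-\sup\{V(0,0):V\in\mathcal F\text{ is a subsolution}\}\in[0,\infty].$$

For $\mathcal F=\mathbb R_d[t,x]$, the polynomials of degree at most $d$, this is the gap of the hierarchy of [14].

### 2.3. The optimal rate

In the next statement, the class $\mathcal F$ may depend on all the fixed data, but it is chosen before the current.

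**Theorem 2.2.** *Under Assumption 1, let $s\ge3$. There is $M_0=M_0(n,s,\gamma,K)$ such that, for $M\ge M_0$ and all $N\ge1$,*

$$cN^{-s/n}\le\inf_{\operatorname{Pdim}\mathcal F\le N}\ \sup_{w\in\mathcal W_M^s}\operatorname{gap}(\mathcal F,w)\le\inf_{\dim\mathcal F\le N}\ \sup_{w\in\mathcal W_M^s}\operatorname{gap}(\mathcal F,w)\le CN^{-s/n},$$

*where the second infimum is over vector spaces.*

The first inequality follows from Theorem 3.1, and the last one from Theorem 4.1.

## 3. A lower bound for every class of subsolutions

We build many currents with the same minimal time, in which the vessel is repeatedly delayed and then catches up. Each delay is much smaller than the gap that we want to prove. We show that a good subsolution must nevertheless encode a fixed proportion of the information in these delays.

**Theorem 3.1.** *Under Assumption 1, let $s\ge1$ and $M\ge M_0(n,s,\gamma,K)$. For every $N\ge1$, there is a finite family of time-independent currents in $\mathcal W^s_M$ with the following property. If $\operatorname{Pdim}\mathcal F\le N$, then*

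$$\operatorname{gap}(\mathcal F,w)\ge cN^{-s/n}$$

*for all currents $w$ in the family, except for a fraction at most $2^{-8N}$.*

*Proof.* **Step 1: prescribing the arrival times.** Let $B$ be smooth on $\mathbb R^n\setminus\{0\}$, equal to $|x|$ near the origin and outside a bounded set, and such that $\big|\nabla B-x/|x|\big|\le\gamma/2$. We define

$$w_B=(1-|\nabla B|)\frac{\nabla B}{|\nabla B|^2},\qquad w_B(0)=0 .$$

Then $|w_B|\le\gamma$ and $\nabla B\cdot(w_B+u)\le1$ for $|u|\le1$. So $B$ grows at most at unit rate along trajectories. The integral curves of $\nabla B/|\nabla B|^2$ are trajectories along which it grows exactly at unit rate.

Let $\tau=\operatorname{dist}(0,K)$, attained at $q\in K$, and let $g$ be the signed distance to $\partial K$, positive inside $K$. The function $\tau+g-|x|$ and its gradient vanish at $q$. We set

$$B_0=|x|+\chi\,(\tau+g-|x|),$$

where $0\le\chi\le1$ is a smooth cutoff, equal to $1$ near $q$, supported in $\mathbb B(q,\delta)$, with $|\nabla\chi|\le C/\delta$. For a small $\delta<\tau/4$ we have $\big|\nabla B_0-x/|x|\big|\le\gamma/4$. Moreover $B_0\ge\tau$ on $K$, and $\{B_0=\tau\}$ coincides with $\partial K$ near $q$.

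Followed backward, the integral curve through $q$ reaches the origin after time $\tau$. By continuity, there is a nonempty open set $G\subset\mathbb S$ such that every integral curve leaving the origin in a direction of $G$ is in $K$ at time $\tau$. We put $M_0=1+\|w_{B_0}\|_{C^s}$.

**Step 2: the family.** For an integer $L\ge1$, let

$$I=10L,\qquad h=\frac{\tau}{4I},\qquad \rho_i=\frac\tau4+\Big(i-\frac12\Big)h\quad(1\le i\le I).$$

We choose $h$-separated directions $\theta_1,\dots,\theta_J\in G$, with $J\ge ch^{1-n}$. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. For $\beta\in\{0,1\}^{I\times J}$, we define

$$B_\beta(x)=B_0(x)+\lambda\sum_{i,j}\beta_{ij}\,\psi\Big(\frac{|x|-\rho_i}{h}\Big)\psi\Big(\frac{\big|x/|x|-\theta_j\big|}{h}\Big),\qquad\lambda=c_1h^{s+1}.$$

The bumps have disjoint supports in the annulus $\tau/4<|x|<\tau/2$, where $B_0=|x|$. Thus $\|\nabla(B_\beta-B_0)\|_{C^s}\le Cc_1$. For a small constant $c_1$, Step 1 applies to $B_\beta$, the current $w_\beta=w_{B_\beta}$ belongs to $\mathcal W_M^s$, and $\varepsilon:=L\lambda\le\tau/4$.

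In the annulus, $\nabla B_\beta$ is radial on the ray of direction $\theta_j$. Hence the integral curve $x_j(\cdot)$ with initial direction $\theta_j$ passes through

$$x_{ij}=\rho_i\theta_j\quad\text{at time}\quad t_{ij}=\rho_i+\lambda\beta_{ij}.$$

It leaves the annulus at time $\tau/2$, and is in $K$ at time $\tau$. Since $B_\beta\ge\tau$ on $K$, we get $\tau(w_\beta)=\tau$.

**Step 3: decoding $\beta$.** Suppose that $\operatorname{gap}(\mathcal F,w_\beta)<\varepsilon$, and take a subsolution $V\in\mathcal F$ with $V(0,0)>\tau-\varepsilon$. The set

$$S=\{(t,x):V(t,x)+t>\tau-\varepsilon\}$$

contains $(0,0)$, is forward invariant, and does not meet $\{\tau-\varepsilon\}\times K$. Let

$$k_{ij}=\max\{k\in\{0,\dots,L\}:(t_{ij}-k\lambda,\,x_{ij})\in S\}.$$

This is well defined, since $(t_{ij},x_{ij})\in S$. As $w_\beta$ does not depend on time, each shifted curve $t\mapsto x_j(t+k\lambda)$ is a trajectory. By invariance, $k_{ij}$ is nondecreasing in $i$. Also $k_{ij}\le L-1$, because the curve shifted by $L\lambda$ is in $K$ at time $\tau-\varepsilon$.

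The time $\rho_i-k_{ij}\lambda$ equals $t_{ij}-(k_{ij}+\beta_{ij})\lambda$. By maximality of $k_{ij}$,

$$\beta_{ij}=0\iff(\rho_i-k_{ij}\lambda,\ x_{ij})\in S. \tag{3.1}$$

**Step 4: counting.** Let $Q=IJ$. By (3.1), $\beta$ is determined by the array $(k_{ij})$ and by the pattern of $V$ for $Q$ points and thresholds that depend only on this array.

For each $j$, the number of nondecreasing sequences $(k_{ij})_i$ is at most $\binom{11L}{L}\le(11e)^L\le2^{I/2}$. So there are at most $2^{Q/2}$ arrays. Since $Q\ge cL^n$, the choice $L=\lceil CN^{1/n}\rceil$ ensures $Q\ge32N$. Sauer's lemma then gives at most $(eQ/N)^N\le2^{Q/4}$ patterns per array.

Therefore at most $2^{3Q/4}$ of the $2^Q$ currents have a gap smaller than $\varepsilon$. We conclude by noting that $2^{-Q/4}\le2^{-8N}$ and $\varepsilon=c_1Lh^{s+1}\ge cN^{-s/n}$. ∎

**Remark 1.** A ReLU architecture with $P\ge2$ parameters and $\ell$ layers has pseudo-dimension $O(P\ell\log P)$ [3]. If it certifies $\tau(w)$ within a small $\varepsilon$ for every $w\in\mathcal W^s_M$, with weights chosen separately for each $w$, then $P\ell\log P\ge c\,\varepsilon^{-n/s}$.

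## 4. A non-differentiable basis that attains the lower bound

We use the coordinates

$$\rho=|x|,\qquad\omega=\frac{x}{|x|},\qquad\sigma=3t+|x|,\qquad z=\frac\rho\sigma .$$

For an integer $d\ge1$, with $i,j,k\in\mathbb N$ and $\alpha\in\mathbb N^n$, we define

$$\mathcal F_d=\mathbb R_d[t]+\operatorname{span}\big\{t^jz^k\rho^{1+i}\omega^\alpha:\ (1+j+k)^2(1+i+\alpha_1+\dots+\alpha_n)\le d\big\}. \tag{4.1}$$

The functions in the second space are extended by zero at $x=0$. All elements of $\mathcal F_d$ are Lipschitz on $[0,T]\times X$, and smooth for $x\ne0$. Imposing (2.2) for $x\neq0$, and $V\le0$ on the target, gives a linear semi-infinite program with bounded coefficients, of the form solved in [14].

**Theorem 4.1.** *Under Assumption 1, let $s\ge3$ and $M>0$. For all $d\ge1$,*

$$\dim\mathcal F_d\le Cd^n\qquad\text{and}\qquad\sup_{w\in\mathcal W^s_M}\operatorname{gap}(\mathcal F_d,w)\le Cd^{-s}.$$

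In particular, if $|w|\le\gamma$ and $w$ has bounded derivatives of every order, the gap decreases faster than any power of $1/d$.

The proof has three parts. We show that the earliest arrival time is of class $C^s$, in polar coordinates, near all optimal trajectories. We then replace it by a polynomial in $(\rho,\omega)$. Finally, we turn this function of $n$ variables into a subsolution whose degree in $(t,z)$ is bounded.

### 4.1. Regularity of the arrival time near the optimal trajectories

We fix $w\in\mathcal W^s_M$, and write $\tau=\tau(w)$ and $H(t,x,p)=|p|+w(t,x)\cdot p$. Let $\mathcal R_t\subset\mathbb R^n$ be the set reachable at time $t$ from the initial condition, without state constraints. The *arrival time* $A(x)=\min\{t\ge0:x\in\mathcal R_t\}$ is Lipschitz with constant $1/(1-\gamma)$. It satisfies $\mathcal R_t=\{A\le t\}$, $\tau=\min_KA$, and

$$\frac{|x|}2\le A(x)\le\frac{|x|}{1-\gamma},\qquad H(A,x,\nabla A)\le1\ \text{ a.e.} \tag{4.2}$$

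For $\theta\in\mathbb S$, the ray $\Gamma(t,\theta)$ is defined for positive and negative times by

$$\dot\Gamma=w(t,\Gamma)+\nu,\qquad\nu=\frac p{|p|},\qquad\dot p=-D_xw(t,\Gamma)^\top p,\qquad\Gamma(0)=0,\quad p(0)=\theta .$$

We call a pair $(t,\theta)$ with $t>0$ *minimal* if $A(\Gamma(t,\theta))=t$. By the Pontryagin Maximum Principle, every $x\ne0$ is the image of a minimal pair.

The pair $(\Gamma,\nu)$ solves a differential equation with a $C^{s-1}$ right-hand side. Hence $\Gamma,\dot\Gamma,\ddot\Gamma,\nu$ are bounded in $C^{s-1}([-1,T+1]\times\mathbb S)$. Solving this equation backward gives

$$|\theta-\theta'|\le C\big(|\Gamma(t,\theta)-\Gamma(t,\theta')|+|\nu(t,\theta)-\nu(t,\theta')|\big). \tag{4.3}$$

The quantity $p\cdot\partial_\theta\Gamma$ is constant in time, so $\nu\cdot\partial_\theta\Gamma=0$. Also $\nu\cdot\dot\Gamma\ge1-\gamma$. Thus $\Gamma$ is a local diffeomorphism wherever $\partial_\theta\Gamma$ is injective. There, the time $t$, seen as a function of $x$, has gradient

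$$P=\frac{\nu}{1+w\cdot\nu},\qquad\text{with}\quad H(t,\Gamma,P)=1,\quad H_p(t,\Gamma,P)=\dot\Gamma . \tag{4.4}$$

We now pass to the cylinder $Z=\mathbb R\times\mathbb S$, with coordinates $(\rho,\omega)$. We write

$$\Gamma=tY,\qquad Y=\int_0^1\dot\Gamma(\lambda t,\theta)\,d\lambda,\qquad\Pi(t,\theta)=\big(t|Y|,\ Y/|Y|\big)\in Z .$$

For $t>0$, $\Pi$ gives the polar coordinates of $\Gamma$. At $t=0$, we have $Y=w(0,0)+\theta$. So $|Y|\ge1-\gamma$, and $\theta\mapsto Y/|Y|$ is a diffeomorphism of $\mathbb S$ with uniform bounds. There is therefore a constant $t_1\in(0,\min\{\tau,\frac12\})$ such that $\Pi$ is a diffeomorphism from $[-2t_1,2t_1]\times\mathbb S$ onto its image, with an inverse bounded in $C^{s-1}$. By injectivity, all pairs with $0<t\le2t_1$ are minimal.

We define $a=A(\rho\omega)/\rho$ for $\rho>0$, and $a=|Y|^{-1}\circ\Pi^{-1}$ for $|\rho|\le c$. The two definitions agree, and $a$ is Lipschitz on $[-c,R+1]\times\mathbb S$. For a function $g$ on $Z$, we set

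$$Dg=\rho\,(\partial_\rho g)\,\omega+\nabla_\omega g,\qquad j[g]=(\rho g,\ \rho\omega,\ g\omega+Dg).$$

With $x=\rho\omega\ne0$, this means $Dg=\rho\nabla_xg$ and $j[g]=(\rho g,x,\nabla_x(\rho g))$. By (4.2) and (4.4), $H(j[a])\le1$ almost everywhere on $[-c,R+1]\times\mathbb S$.

**Lemma 4.2.** *There are a nonempty set $\Theta\subset\mathbb S$, depending on $w$, and constants $\delta,\delta_K>0$ such that the sets*

$$O_\lambda=\{(t,\theta):-\lambda\delta<t<\tau+\lambda\delta,\ \operatorname{dist}(\theta,\Theta)<\lambda\delta\}$$

*have the following properties.*

1. *$\Pi$ is a diffeomorphism from $O_1$ onto its image, bounded in $C^{s-1}$ together with its inverse. All pairs of $O_1$ with $t>0$ are minimal.*
2. *Every $x\in K$ with $A(x)\le\tau+\delta_K$ has its polar coordinates in $\Pi(O_{1/4})$.*
3. *On $\Pi(O_1)$, the function $a$ is bounded in $C^s$, and $j[a]=(t,\Gamma,P)\circ\Pi^{-1}$.*

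*Proof.* Let $\Theta$ be the set of $\theta$ such that $\Gamma(\tau,\theta)$ lies on the boundary of an open ball of radius $r/2$ disjoint from $\mathcal R_\tau$.

**Tangent balls.** Near $\{A=t_1\}$, the function $A$ is bounded in $C^2$ and has gradient $P$. So $\mathcal R_{t_1}$ contains a ball of constant radius tangent at each $\Gamma(t_1,\theta)$.

For fixed $\theta$, consider the flow of $\dot x=w(t,x)+\nu(t,\theta)$. This flow and its inverse have bounded first and second derivatives. It sends reachable sets into later reachable sets, and transports the covector $p$ along the ray. We push the ball forward from time $t_1$. When $\theta\in\Theta$, we also pull the exterior ball back from time $\tau$. For a constant $\varrho>0$ and all $t\in[t_1,\tau]$, this gives

$$\mathbb B(\Gamma-\varrho\nu,\varrho)\subset\mathcal R_t\quad(\theta\in\mathbb S),\qquad\mathbb B(\Gamma+\varrho\nu,\varrho)\cap\mathcal R_t=\emptyset\quad(\theta\in\Theta). \tag{4.5}$$

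The direction of the second ball is forced, since it is disjoint from the first one. In particular, every $(t,\theta)\in[t_1,\tau]\times\Theta$ is minimal.

**Stability.** Take such a pair, and a minimal pair $(t',\theta')$ with $\Delta=|\Gamma(t',\theta')-\Gamma(t,\theta)|\le1$. As $A$ is Lipschitz, $|t'-t|\le C\Delta$, so $|\Gamma(t,\theta')-\Gamma(t,\theta)|\le C\Delta$. The interior ball at $(t,\theta')$ and the exterior ball at $(t,\theta)$ are disjoint. Comparing their centers gives $|\nu(t,\theta)+\nu(t,\theta')|\ge2-C\Delta$. The two normals thus differ by at most $C\sqrt\Delta$, and (4.3) yields

$$|t'-t|+|\theta'-\theta|\le C\sqrt\Delta. \tag{4.6}$$

**Absence of conjugate points.** Suppose that $\partial_\theta\Gamma$ is injective at some $(t,\theta)\in[t_1,\tau]\times\Theta$. Then $\Gamma$ is locally injective, and by (4.6) all nearby pairs are minimal. So $\Gamma(t,\cdot)$ locally parametrizes a $C^2$ hypersurface contained in $\partial\mathcal R_t$, with unit normal $\nu$.

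By (4.5), its principal curvatures at $\Gamma(t,\theta)$ lie in $[-1/\varrho,1/\varrho]$. This means $|\partial_\theta\nu\,v|\le|\partial_\theta\Gamma\,v|/\varrho$ for every tangent vector $v$. With (4.3), we get $|\partial_\theta\Gamma\,v|\ge c|v|$.

The least singular value of $\partial_\theta\Gamma(t,\theta)$ is therefore either zero or at least $c$. It is continuous in $t$ and positive at $t_1$, so it is at least $c$ on $[t_1,\tau]$.

**First property.** Since $\Gamma$ is bounded in $C^2$, it is a diffeomorphism, with uniform bounds, on a ball of constant radius around each point of $[t_1,\tau]\times\Theta$. For a small constant $\delta\le t_1$, (4.6) then shows that each pair of $O_1$ with $t\ge t_1$ is the only minimal preimage of its image. The same holds for $0<t\le t_1$. Moreover $|Y|\ge1-\gamma$ at minimal pairs, by (4.2). Together with the choice of $t_1$, this proves the first property.

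**Second property.** Let $x\in\overline{\mathbb B}(q,r)\subset K$ with $A(x)\le\tau+\delta_K$. The open ball $\mathbb B(q,r)$ does not meet $\mathcal R_\tau$, since otherwise $K$ would be reached before $\tau$. Let $q'=(q+x)/2$, and let $x^*$ be a point of $\mathcal R_\tau$ nearest to $q'$. Then

$$r/2\le|x^*-q'|\le r/2+2\delta_K .$$

It follows that $x^*=\Gamma(\tau,\theta^*)$ with $\theta^*\in\Theta$. In particular, $\Theta\ne\emptyset$. The parallelogram law gives

$$|x^*-x|^2=2|x^*-q'|^2+2|x-q'|^2-|x^*-q|^2\le C\delta_K .$$

By (4.6), a minimal preimage of $x$ lies in $O_{1/4}$ when $\delta_K$ is small enough.

**Third property.** We have $\rho a=t$, so (4.4) gives $a\omega+Da=P$. Using $P\cdot\dot\Gamma=1$, we obtain

$$\nabla_\omega a=P-(P\cdot\omega)\omega,\qquad\partial_\rho a=\frac{P\cdot(Y-\dot\Gamma)}{t|Y|^2}=-\frac{P}{|Y|^2}\cdot\int_0^1\lambda\,\ddot\Gamma(\lambda t,\theta)\,d\lambda .$$

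These formulas extend to $t=0$ by continuity, and their right-hand sides are bounded in $C^{s-1}$. ∎

### 4.2. A polynomial front

We next replace $A$ by a polynomial $B$ in $(\rho,\omega)$. We also construct a multiplier $m$, which cancels to first order the effect of evaluating the current at a time $t\ne B(x)$. Let $Z_+=[0,R]\times\mathbb S$ and $\varepsilon=d^{-s}$.

**Proposition 4.3.** *For $d\ge C$, there are polynomials $a_d,m_d$ in $(\rho,\omega)$ of degree at most $Cd$, bounded in $C^1(Z_+)$ and bounded below by $c$ on $Z_+$, with the following properties. Seen as functions of $x\in X\setminus\{0\}$, $B=\rho a_d$ and $m=m_d$ satisfy*

$$H\Big(t,x,\nabla B-(t-B)\frac{\nabla m}m\Big)\le1+C\frac{(t-B)^2}{|x|^2}+C\varepsilon\qquad\text{for all }t\in\mathbb R, \tag{4.7}$$

$$B\ge\tau+c(m-1)^2-C\varepsilon\qquad\text{on }K. \tag{4.8}$$

*Proof.* To mollify a function on $Z$, or to apply Lemma A.1 to it, we extend it to $\mathbb R^{1+n}$ as a function of $(\rho,\omega/|\omega|)$ and cut it off away from the region of interest. A first-order equation on $Z$ extends in the same way, using the tangential part of the gradient.

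For fixed $\lambda<\lambda'\le1$, Lemma 4.2 shows that $\Pi(O_\lambda)$ is at distance at least $c$ from $Z\setminus\Pi(O_{\lambda'})$. So all cutoffs below have bounded derivatives. We put $\Omega=\Pi(O_{3/4})\cap Z_+$.

**Step 1: approximation near the optimal rays.** For $g$ of class $C^1$ on $\Pi(O_1)$, (4.4) gives

$$H_p(j[a])\cdot Dg=\rho\,\partial_t(g\circ\Pi). \tag{4.9}$$

We define $m_*$ on $\Pi(O_1)$ by $m_*\circ\Pi=\exp\int_\tau^tH_t(t',\Gamma,P)\,dt'$. This function is bounded in $C^{s-1}$, is bounded below by $c$, and solves

$$H_p(j[a])\cdot Dm_*=\rho\,m_*H_t(j[a]).$$

With a cutoff, we extend $a$ and $m_*$ from $\Pi(O_{7/8})$ to $Z$, keeping their regularity and the lower bound on $m_*$. We apply Lemma A.1 to the equation $H(j[a])=1$ with $k=s$, and to the equation for $m_*$ with $k=s-1\ge2$. Note that $d^{1-s}\le\sqrt\varepsilon$. We obtain polynomials $\tilde a$ and $m_d$, bounded in $C^1(Z_+)$, with $m_d\ge c$, such that on $\Omega$

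$$|\tilde a-a|+|H(j[\tilde a])-1|\le C\varepsilon, \tag{4.10}$$

$$\|\tilde a-a\|_{C^1(\Omega)}+|m_d-m_*|+\big|H_p(j[a])\cdot Dm_d-\rho\,m_dH_t(j[a])\big|\le C\sqrt\varepsilon. \tag{4.11}$$

**Step 2: a cutoff that increases along the rays.** Let $g_0:\mathbb S\to[0,1]$ be smooth, equal to $0$ within distance $\delta/4$ of $\Theta$ and to $1$ beyond distance $\delta/2$. The function

$$b=t-\tau-\delta/2+(\tau+\delta)g_0(\theta)$$

satisfies $\partial_tb=1$. It is at most $-\delta/4$ on $O_{1/4}$, and at least $\delta/4$ on $(O_1\setminus O_{3/4})\cap\{t\ge0\}$.

Mollifying $b\circ\Pi^{-1}$ at a small constant scale gives a smooth function $\tilde b$ on $\Pi(O_{7/8})$. It differs from $b\circ\Pi^{-1}$ by less than $\delta/8$, and still increases along the rays. Let $\ell$ be smooth and nondecreasing, equal to $0$ below $-\delta/8$ and to $1$ above $\delta/8$. We set $\chi=\ell(\tilde b)^2$, extended by $1$.

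Then $\chi$ is smooth on $Z_+$, vanishes on $\Pi(O_{1/4})\cap Z_+$, and equals $1$ near $Z_+\setminus\Omega$. Because $\chi$ is a square, and by (4.9),

$$|D\chi|\le C\sqrt\chi,\qquad H_p(j[a])\cdot D\chi\ge0\quad\text{on }\Omega. \tag{4.12}$$

**Step 3: a smooth, strictly faster front.** Let $\kappa>0$ be small. Until $\kappa$ is fixed, the constants do not depend on it. Let $C_1$ bound $|H_t|$ for $|p|\le1/(1-\gamma)$, and set

$$\varphi(t)=e^{(C_1+1)t}-1,\qquad a_\kappa=a-\kappa\,\varphi(\rho a)/\rho .$$

With $\varphi$ and $\varphi'$ evaluated at $\rho a$, the homogeneity of $H$ gives

$$H(j[a_\kappa])\le(1-\kappa\varphi')(1+C_1\kappa|\varphi|)\le1-\kappa$$

almost everywhere on $[-c,R+1]\times\mathbb S$, after decreasing $c$ if necessary.

Let $a_*$ be the mollification of $a_\kappa$ by a nonnegative kernel at scale $\kappa^2$. The expression $H(j[g])$ is convex in the gradient of $g$ and locally Lipschitz in the other variables. By Jensen's inequality, mollification costs at most $C\kappa^2$. Since $a$ is bounded in $C^2$ near $\Omega$, we get

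$$H(j[a_*])\le1-\frac\kappa2\ \text{ and }\ c\kappa\le a-a_*\le C\kappa\ \text{ on }Z_+,\qquad\|a-a_*\|_{C^1(\Omega)}\le C\kappa. \tag{4.13}$$

**Step 4: gluing.** Let $g=a_*-\tilde a$ and $\hat a=\tilde a+\chi g$. For $d$ large in terms of $\kappa$, we have $g\le0$ on $\Omega$ and $\|g\|_{C^1(\Omega)}\le C\kappa$. Moreover,

$$j[\hat a]=\bar\jmath+(0,0,gD\chi),\qquad\bar\jmath=(1-\chi)j[\tilde a]+\chi j[a_*].$$

On $\Omega$, all these points are within $C\kappa$ of $j[a]$. Near $j[a]$, $H$ is bounded in $C^2$ because $|P|\ge1/2$. Also $|\bar\jmath-j[a]|\le C(\sqrt\varepsilon+\kappa\chi)$. Taylor's formula and (4.10)–(4.13) give

$$H(\bar\jmath)\le1-\frac{\kappa\chi}2+C\kappa^2\chi+C\varepsilon,$$

$$H(j[\hat a])-H(\bar\jmath)\le g\,H_p(j[a])\cdot D\chi+C\kappa\sqrt\chi\,(\sqrt\varepsilon+\kappa\chi)+C\kappa^2\chi\le C\kappa^2\chi+C\varepsilon .$$

Outside $\Omega$, $j[\hat a]=j[a_*]$. We can now fix $\kappa$ so small that, on all of $Z_+$,

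$$H(j[\hat a])\le1-\frac{\kappa\chi}4+C\varepsilon,\qquad\hat a\ge\frac14,\qquad|\rho\hat a-A|\le\frac{\delta_K}2. \tag{4.14}$$

**Step 5: the two inequalities.** At a point of $Z_+$ and for $v\in\mathbb R$, let

$$G(v)=H\big(j[\hat a]+v\,(\rho,0,-Dm_d/m_d)\big).$$

We claim that

$$G(v)\le G(0)+C(\sqrt\varepsilon+\sqrt\chi)|v|+Cv^2 .$$

We always have $G(v)\le G(0)+C|v|$, which proves the claim if $\chi=1$ or $|v|\ge c$. In the remaining case, the point is in $\Omega$ and $G$ is bounded in $C^2$ on $[-c,c]$. Since $|j[\hat a]-j[a]|\le C(\sqrt\varepsilon+\sqrt\chi)$, (4.11) gives $|G'(0)|\le C(\sqrt\varepsilon+\sqrt\chi)$, and the claim follows. With (4.14) and Young's inequality,

$$G(v)\le1+Cv^2+C\varepsilon .$$

The functions $\chi$ and $a_*$ are bounded in $C^{s+1}$. By Lemma A.1 with $F=0$, they can be replaced by polynomials of degree at most $Cd$, with a $C^1$ error at most $C\varepsilon$. This turns $\hat a$ into a polynomial $a_d$, and changes $G(v)$ by at most $C\varepsilon(1+|v|)$. Taking $v=(t-B)/\rho$ gives (4.7).

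Finally, let $x\in K$. If $A(x)>\tau+\delta_K$, then (4.8) follows from (4.14), since $m$ is bounded. Otherwise $\chi=0$ at $x$, by Lemma 4.2. Then

$$B\ge A-C\varepsilon,\qquad|m-1|\le C(A-\tau)+C\sqrt\varepsilon .$$

As $0\le A-\tau\le\delta_K$, this gives (4.8) again. ∎

### 4.3. From the front to a subsolution

The function $m(x)(t-B(x))$ is nondecreasing along trajectories, up to an error of order $\varepsilon$ and an error that is quadratic in $t-B$. We remove the second error by composing with polynomials that do not depend on $d$. This is why the time variable does not enter the exponent.

*Proof of Theorem 4.1.* **Dimension.** Polynomials of degree less than $k$ in $(\rho,\omega)$, restricted to $Z$, form a space of dimension at most $Ck^n$. Therefore

$$\dim\mathcal F_d\le d+1+C\sum_{l\ge1}l\,(d/l^2)^n\le Cd^n .$$

The spaces $\mathcal F_d$ are nested, and $V=0$ is a subsolution. So it suffices to find, for $d\ge C$, a subsolution $V\in\mathcal F_{Cd}$ with $V(0,0)\ge\tau-C\varepsilon$.

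**Two almost monotone functions.** Take $B$ and $m$ from Proposition 4.3, and let $c_0=\min_{Z_+}m$. We define

$$y=t-B,\qquad\zeta=\frac y\sigma=\frac{1-z(1+3a_d)}3,$$

$$\mu=c_0+z(1+3a_d)(m-c_0)=m-3\zeta(m-c_0),\qquad\eta=\mu y,\qquad\xi=\frac\eta\sigma=\mu\zeta .$$

We have $c\le\mu\le C$, $|\zeta|\le C$ and $|\nabla_{t,x}\mu|\le C/\sigma$. Hence $y$ and $\eta$ extend to uniformly Lipschitz functions on $[0,T]\times X$. We claim that, for a constant $L\ge1$, almost everywhere along every trajectory in $X$,

$$1\le\dot\sigma\le5,\qquad\dot y\ge-L\sigma|\zeta|-L\varepsilon,\qquad\dot\eta\ge-L\zeta^2-L\varepsilon. \tag{4.15}$$

The first bound holds because $|\dot x|\le2$. For $x\ne0$, the second one follows from (4.7) at $t=B$ and from the Lipschitz continuity of $H$ in time. At almost every time with $x=0$, we have $\dot y=1$.

The third bound is immediate where $|\zeta|\ge c$, since $\eta$ is Lipschitz. This includes the axis $x=0$, where $\zeta=1/3$. Where $|\zeta|$ is small, we have $|x|\ge c\sigma$, and (4.7) shows that $\eta_0=my$ satisfies

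$$\dot\eta_0=m\Big(1-\Big(\nabla B-y\frac{\nabla m}m\Big)\cdot\dot x\Big)\ge-C\zeta^2-C\varepsilon .$$

In this region $\eta=\eta_0-E\eta_0^2$, where $E=3(m-c_0)/(m^2\sigma)$ satisfies $|2E\eta_0|\le1$ and $|\dot E|\le C/\sigma^2$. The identity $\dot\eta=(1-2E\eta_0)\dot\eta_0-\dot E\eta_0^2$ completes the proof of (4.15).

On $[0,T]\times K$, we combine (4.8) with $\eta\le my\le y+c(m-1)^2+Cy^2$. After increasing $L$,

$$\sigma\max\{\zeta,\ \xi-L\zeta^2\}\le t-\tau+L\varepsilon. \tag{4.16}$$

We may also assume that $\sigma\le L$, $|\zeta|\le L$ and $1/L\le\mu\le L$ everywhere.

**The subsolution.** Let $\Psi,\Phi,g$ be the polynomials of Lemma A.2. We set

$$W=\sigma\big(\Psi(\xi)+g(t)\Phi(\zeta)\big),\qquad W(0,0)=0 .$$

This function is Lipschitz. Along a trajectory,

$$\dot W=\dot\sigma\big[\Psi-\xi\Psi'+g(\Phi-\zeta\Phi')\big]+\Psi'\dot\eta+g\Phi'\dot y+\sigma g'\Phi .$$

By (4.15) and (A.1), $\dot W\ge-C_2\varepsilon$ for a constant $C_2\ge L$. By (4.16) and (A.2), $W\le t-\tau+C_2\varepsilon$ on $[0,T]\times K$. Applying the feasibility correction of [14, Sect. 2.3], we obtain the subsolution

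$$V=W+\tau-t+C_2\varepsilon(t-T-1),\qquad V(0,0)=\tau-C_2(T+1)\varepsilon .$$

Each of $\zeta$ and $\xi$ is a constant plus $z$ times a polynomial in $(z,a_d,m_d)$. Since $\sigma z=\rho$ and $\sigma=3t+\rho$, it follows that

$$V=V_0(t)+\rho\,V_1(t,z,\rho,\omega)$$

for polynomials $V_0,V_1$. Their degrees in $(t,z)$ are bounded, and the degree of $V_1$ in $(\rho,\omega)$ is at most $Cd$. Hence $V\in\mathcal F_{Cd}$. ∎

## 5. Illustrative examples

### 5.1. Two targets in still water

The first example shows that the change of basis is needed. Here the value function has a kink at the initial point. We do not claim that the exponent below is sharp.

**Proposition 5.1.** *Under Assumption 1 with $K=\overline{\mathbb B}(2e_1,1)\cup\overline{\mathbb B}(-2e_1,1)$, we have $\operatorname{gap}(\mathbb R_d[t,x],0)\ge cd^{-2}$ for all $d\ge1$.*

*Proof.* The minimal time is $1$. Let $V\in\mathbb R_d[t,x]$ be a subsolution with $V(0,0)=1-\varepsilon$, where we may assume $\varepsilon\le d^{-2}$. Let $t_0=\min\{1,T-1\}>0$ and

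$$Q(t,v)=\tfrac12\big[V(t,ve_1)+V(t,-ve_1)\big]+t-V(0,0).$$

For $t\le t_0$ and $|v|\le1$, sailing straight to the nearest ball gives $Q\le\varepsilon+t-|v|$. If also $|v|\le t$, then $Q\ge0$.

So for $|\lambda|\le1$, the polynomial $Q(t,\lambda t)/t$ is bounded on $[t_0/(2d^2),t_0]$. By Bernstein's growth inequality, a polynomial of degree at most $d$ that is bounded on an interval of length at least $c$ stays bounded on its complex $Cd^{-2}$-neighborhood. Cauchy's estimates on $|t|\le d^{-2}$ then give $|Q_k(1,\lambda)|\le Cd^{2k-2}$, where $Q_k$ is the homogeneous part of degree $k$.

Chebyshev's bound on the leading coefficient in $\lambda$ yields $|Q_k(0,1)|\le C2^kd^{2k-2}$. As $Q$ is even in $v$ and $Q(0,0)=0$, we get $|Q(0,v)|\le Cd^2v^2$ for $|v|\le d^{-2}/4$. Hence $\varepsilon\ge|v|-Cd^2v^2$, and we take $v=cd^{-2}$. ∎

With $N$ unknowns, polynomials thus leave a gap of at least $cN^{-2/(n+1)}$ on this problem. The gap of the spaces (4.1) decreases faster than every power of $1/N$.

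### 5.2. Arbitrary speed polars

In sailing models, such as the regatta example of [14], the ball of controls is replaced by a speed polar. The second example shows that smoothness of the dynamics is not enough if the basis must serve all convex polars. We consider

$$\dot x=(1-t)u_++t\,u_-,\qquad(u_+,u_-)\in U_+\times U_-,$$

with $T=1$, $X=\overline{\mathbb B}(0,2)$ and $K=\{1\le|x|\le2\}$. Subsolutions and gaps are defined as in Section 2.2.

**Proposition 5.2.** *If $\operatorname{Pdim}\mathcal F\le N$ with $N\ge1$, there are convex bodies $U_\pm$ for which the minimal time is $1$ and the gap of $\mathcal F$ is at least $cN^{-2/(n-1)}$.*

*Proof.* For $h=cN^{-1/(n-1)}$, there are $h$-separated points $\theta_1,\dots,\theta_J\in\mathbb S$ with $J>N$. For $\beta\in\{-1,1\}^J$ and $\psi$ as in Section 3, let

$$g(\theta)=\lambda\sum_j\beta_j\psi(|\theta-\theta_j|/h),\qquad\lambda=c_1h^2 .$$

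For small $c_1$, the function $g$ is small in $C^2$. So $1\pm g$ are the support functions of convex bodies $U_\pm$, which contain $0$ and $(1\pm\lambda\beta_j)\theta_j$. The reachable set at time $t$ has support function $t+t(1-t)g$, so the minimal time is $1$.

In the direction $\theta_j$, all speeds up to $1+(1-2t)\lambda\beta_j$ are admissible. If $\beta_j=1$, the point $\theta_j/2$ is reachable at time $1/2$. If $\beta_j=-1$, a vessel at this point at time $1/2$ can reach $K$ by time $1-\lambda/8$. A subsolution with $V(0,0)>1-\lambda/8$ therefore satisfies

$$V(\tfrac12,\theta_j/2)>\tfrac12-\lambda/8\iff\beta_j=1 .$$

Since $J>N$, the class $\mathcal F$ cannot contain such a subsolution for every $\beta$. ∎

## 6. Discussion

For navigation in a weak $C^s$ current with $s\ge3$, a smooth target and inactive state constraints, a change of basis improves the hierarchy of [14] to the worst-case rate $N^{-s/n}$, and no further. It is enough to make the basis non-differentiable at the initial position. The basis does not need to resolve the other kinks of the value function. Nonlinear classes of the same pseudo-dimension bring no further gain in order.

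These results count unknowns. They do not bound the cost of the separation oracle or the conditioning of the basis, and the constants depend on $n$. For $s=1$ and $s=2$, we have proved only the lower bound. Our upper bound also leaves out strong currents and active state constraints, for which the arrival time can be discontinuous. The optimal rate in these cases, and for underactuated systems such as the Brockett integrator, is not determined here.

## References

1. M. Akian, S. Gaubert, S. Liu. A multilevel fast-marching method for the minimum time problem. arXiv:2303.10705.
2. M. Anthony, P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
3. P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.
4. P. Bernard. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds. *Ann. Sci. École Norm. Sup.* 40, 2007.
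5. E. Berthier, J. Carpentier, A. Rudi, F. Bach. Infinite-dimensional sums-of-squares for optimal control. *IEEE Conference on Decision and Control*, 2022.
6. P. Cannarsa, H. Frankowska. Interior sphere property of attainable sets and time optimal control problems. *ESAIM Control Optim. Calc. Var.* 12, 2006.
7. P. Cannarsa, H. Frankowska. From pointwise to local regularity for solutions of Hamilton–Jacobi equations. *Calc. Var. Partial Differential Equations* 49, 2014.
8. P. Constantin, W. E, E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165, 1994.
9. R. DeVore, B. Hanin, G. Petrova. Neural network approximation. *Acta Numer.* 30, 2021.
10. S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. *IEEE Conference on Decision and Control*, 2011.
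11. M. Korda, D. Henrion, C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. *Systems Control Lett.* 100, 2017.
12. J. B. Lasserre, D. Henrion, C. Prieur, E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.* 47, 2008.
13. V. Maiorov, J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.* 15, 1999.
14. A. Oustry, M. Tacchi. Minimal time nonlinear control via semi-infinite programming. arXiv:2307.00857.
15. C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
16. R. Vinter. Convex duality and nonlinear optimal control. *SIAM J. Control Optim.* 31, 1993.
17. A. Vladimirsky. Static PDEs for time-dependent control problems. *Interfaces Free Bound.* 8, 2006.
18. Q. Wei, J. Tao, H. Tan, H. Nie. Featurized occupation measures for structured global search in numerical optimal control. arXiv:2603.16231.

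## Appendix A. Technical lemmata

The first lemma shows that the residual of a first-order equation can be made one order smaller than the error on the gradient.

**Lemma A.1.** *Let $k\ge2$, let $v\in C^k(\mathbb R^p)$ be supported in a ball $\mathcal B$, and set $J=(v,\nabla v)$. Let $E\subset\mathcal B$ and $\delta>0$. Suppose that $F$ is bounded in $C^k$ on the $\delta$-neighborhood of $\{(x,J(x)):x\in E\}$, and vanishes on the part of the graph of $J$ in this neighborhood. Then, for $d\ge C$, there is a polynomial $v_d$ of degree at most $Cd$ such that*

$$|v_d-v|\le Cd^{-k}\ \text{ and }\ |\nabla v_d-\nabla v|\le Cd^{1-k}\ \text{ on }\mathcal B,\qquad|F(x,v_d,\nabla v_d)|\le Cd^{-k}\ \text{ on }E.$$

*Here $C$ depends only on $p,k,\delta,\mathcal B$ and on the $C^k$ bounds of $v$ and $F$.*

*Proof.* Let $\phi$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equal to $1$ near $0$. Let $S$ denote convolution with $d^p\phi(d\,\cdot)$. This operator reproduces polynomials. By Taylor's formula, $|Sv-v|\le Cd^{-k}$ and $|SJ-J|\le Cd^{1-k}$.

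Fix $x_0\in E$. Let $J_0$ be the Taylor polynomial of $J$ at $x_0$ of degree $k-2$, so that $|J-J_0|\le C|x-x_0|^{k-1}$. Let $\Lambda$ be the derivative of $F$ with respect to $J$ at $(x_0,J(x_0))$. For $|x-x_0|\le c$,

$$0=F(x,J(x))=F(x,J_0(x))+\Lambda(J-J_0)(x)+O(|x-x_0|^k).$$

The function $F(x,J_0(x))$ is of class $C^k$. Let $Q$ be its Taylor polynomial of degree $k-1$ at $x_0$. Then $Q(x_0)=0$ and

$$|Q+\Lambda(J-J_0)|\le C|x-x_0|^k .$$

This inequality also holds for $|x-x_0|\ge c$, since its left-hand side is $O(1+|x-x_0|^{k-1})$. Applying $S$ at $x_0$ gives $|\Lambda(SJ-J)(x_0)|\le Cd^{-k}$. Consequently,

$$|F(x_0,SJ(x_0))|\le Cd^{-k}+Cd^{2-2k}\le Cd^{-k}.$$

Finally, $Sv$ is a Fourier integral over frequencies of norm at most $d$, with bounded amplitude. We replace the exponential in this integral by its Taylor polynomial of degree $Cd$, and take the real part. For $C$ large, this changes $Sv$ by $O(2^{-d})$ in $C^1(\mathcal B)$, and gives $v_d$. ∎

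**Lemma A.2.** *Let $L\ge1$ and $T>0$. There are univariate polynomials $\Psi,\Phi,g$ with the following property. Let $t\in[0,T]$, $\sigma\in[0,L]$, $v\in[1,5]$, $|\zeta|\le L$, and $\xi=\mu\zeta$ with $\mu\in[1/L,L]$. Evaluate $\Psi$ at $\xi$, $\Phi$ at $\zeta$ and $g$ at $t$. Then $\Psi'\ge0$, $\Phi'\ge0$, $g\ge1$, and*

$$v\big[\Psi-\xi\Psi'+g(\Phi-\zeta\Phi')\big]-L\zeta^2\Psi'-L\sigma g|\zeta|\Phi'+\sigma g'\Phi\ge0, \tag{A.1}$$

$$\max\{\zeta,\ \xi-L\zeta^2\}-\Psi-g\Phi\ge0. \tag{A.2}$$

*Proof.* We take $g(t)=(T+1-t)^l$ with an integer $l\ge4L(T+1)$, so that $g\ge1$ and $g'\le-4Lg$. Let $\zeta_-=\max\{-\zeta,0\}$. We first consider the functions

$$\Psi_0(\xi)=\frac{1-e^{-\Lambda\xi}}\Lambda,\qquad\Phi_0(\zeta)=-\Lambda'\zeta_-^4 ,$$

where $\Lambda$ is large and $\Lambda'$ is large in terms of $\Lambda$. We show that, for these functions, both left-hand sides are at least $c\zeta^2$.

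In (A.1), the terms containing $\Phi_0$ add up to

$$\Lambda'\zeta_-^4\big(3vg-\sigma(4Lg+g')\big)\ge3\Lambda'\zeta_-^4 .$$

Moreover,

$$\Psi_0-\xi\Psi_0'=\Psi_0'\,\frac{e^{\Lambda\xi}-1-\Lambda\xi}\Lambda\ge0 .$$

If $\xi\ge-1/\Lambda$, this last quantity is at least $\Psi_0'\Lambda\xi^2/3\ge(L+1)\zeta^2\Psi_0'$, which gives the desired bound. If $\xi<-1/\Lambda$, then $\zeta_-\ge1/(\Lambda L)$. The left-hand side of (A.1) is then at least $\zeta^2(3\Lambda'\zeta^2-L\Psi_0')\ge\zeta^2$.

In (A.2), we use $\Phi_0\le0$. If $\xi\le2L/\Lambda$, then

$$\xi-\Psi_0\ge\tfrac12\Lambda e^{-2L}\xi^2\ge(L+1)\zeta^2 .$$

If $\xi>2L/\Lambda$, then $\zeta\ge2/\Lambda$, and $\zeta-\Psi_0\ge\zeta/2\ge\zeta^2/(2L)$.

We now apply the Weierstrass theorem. We choose a polynomial $\Psi$ with $\Psi(0)=0$, $\Psi'(0)=1$ and $|\Psi''-\Psi_0''|\le\delta$ on $[-L^2,L^2]$. We choose $\Phi$ with $\Phi(0)=0$ and $\Phi'=\zeta^2\phi$, where the polynomial $\phi$ is nonnegative and within $\delta$ of $4\Lambda'\zeta_-$ on $[-L,L]$. Replacing $(\Psi_0,\Phi_0)$ by $(\Psi,\Phi)$ changes both left-hand sides by at most $C\delta\zeta^2$. For small $\delta$, they remain nonnegative and $\Psi'$ remains positive. ∎
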